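# A short proof of the limit theorem for the two-sample dispersion operator test

Claude

*Autonomous unpublished manuscript*

## Summary

The resistant test of Kraus & Panaretos (2012) for comparing two functional samples is calibrated by a limit theorem for a score operator evaluated at three implicitly defined estimators. We derive this theorem from one linearization and an elementary property of convex functions, without first proving that the estimators are unique or consistent. For the spatial and quadratic losses, and for every twice continuously differentiable loss obeying a mild growth bound, only the original distributional and moment conditions are needed, and only at the true parameters. For other losses, we read the original differentiability hypothesis as domination of the difference quotients, and for covariance estimation we require the second derivative of the loss to be continuous and locally dominated. An example shows that the covariance assertion is false without some further condition of this kind. The chi-squared limit requires a nonsingular limiting covariance matrix.

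*Some key words:* Convexity; Dispersion operator; Functional data; M-estimation; Score test; Spatial median.

## 1. Introduction

A few atypical curves can distort a comparison of covariance operators. Kraus & Panaretos (2012) therefore replaced the covariance by a dispersion operator, an M-functional of location for the tensor square of the centred observation, and proposed a score test for the equality of two such operators. The spatial dispersion operator was studied further by Cardot & Godichon-Baggioni (2017), and a related test based on spatial signs by Boente et al. (2019). The score test rests on Theorem 1 of Kraus & Panaretos (2012), which asserts that the score operator is asymptotically Gaussian, that a plug-in estimator of its covariance is consistent, and that the test statistic is asymptotically chi-squared. The original proof appeared in a supplement, together with proofs of strict convexity, of consistency and of a technical lemma. We have not had access to that supplement and use none of these results; the statistic and its covariance formula come from the main text. We know of no later proof.

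The closest related arguments concern location. That convexity delivers consistency and asymptotic normality together is known from Haberman (1989), Niemiro (1992) and Hjort & Pollard (1993), whose passage from pointwise to uniform approximation relies on finite dimension. For the spatial median in a Hilbert space, Gervini (2008) treated finite-dimensional laws, Cardot et al. (2013) bounded the Hessian from below and analysed a recursive estimator, and Chakraborty & Chaudhuri (2014) used finite-dimensional approximations. Romon (2022) obtained asymptotic normality of the empirical spatial median under a first inverse moment. Möttönen et al. (2010) studied plug-in covariance estimation for Euclidean data with a bounded density.

Our proof of the Gaussian limit has three ingredients. The Cauchy–Schwarz inequality bounds the Hessians from below, dominated convergence linearizes the scores uniformly, and convexity confines each estimator to a small ball around its linear approximation. The same argument serves for the centres and for the dispersion, and it needs no compactness argument or empirical process theory. Covariance estimation takes one further step, which controls the observations lying close to an estimated centre under the original first inverse moment.

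Some care with the hypotheses is unavoidable, since § 3 shows that the original statement is false if taken literally. We make explicit two regularity conditions, one for the Gaussian limit and one for covariance estimation. Both hold automatically for the usual losses.

## 2. The null distribution of the score operator

### 2·1. *Scores and their derivatives*

Let $\mathcal H$ be a real separable Hilbert space and let $\mathrm{HS}$ be the space of Hilbert–Schmidt operators on it. We observe independent random samples of sizes $n_1,n_2$ from laws $\mathsf P_1,\mathsf P_2$ on $\mathcal H$, with empirical laws $\hat{\mathsf P}_1,\hat{\mathsf P}_2$. Put $n=n_1+n_2$ and $a_n=n_1/n$.

*Condition* 1. The loss $\rho:[0,\infty)\to[0,\infty)$ is twice differentiable, convex and strictly increasing, with $\rho(0)=0$. Each $\mathsf P_j$ gives probability zero to every line, and $a_n\to a\in(0,1)$ as $n\to\infty$.

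Write $w(u)=\rho'(u)/u$ for $u>0$ and $w(0)=w(0+)\leqslant\infty$. In any Hilbert space, the convex function $\rho(\|z\|)$ has the subgradient $\psi(z)=w(\|z\|)z$, with $\psi(0)=0$. For $z\ne0$ and $e=z/\|z\|$, the derivative of $\psi$ is

$$\dot\psi(z)=w(\|z\|)(I-e\otimes e)+\rho''(\|z\|)\,e\otimes e.\tag{1}$$

Since the unit vectors along $y$ and $z$ differ by at most $2\|y-z\|/\|z\|$, we also have

$$\|\psi(y)-\psi(z)\|\leqslant|\rho'(\|y\|)-\rho'(\|z\|)|+2w(\|z\|)\|y-z\|.\tag{2}$$

For $\theta=(\mu,\mathscr R)\in\mathcal H\times\mathrm{HS}$, define

$$z_1=\mu-x,\qquad z_2=\mathscr R-(x-\mu)\otimes(x-\mu),\qquad r_k(x;\theta)=\|z_k\|,\qquad g(x;\theta)=\{\psi(z_1),\psi(z_2)\}.$$

We write $\mathsf Pf(\theta)$ for $\int f(x;\theta)\,\mathrm d\mathsf P(x)$. The two components of $\mathsf Pg(\theta)$ are the scores $G(\mathsf P;\mu)$ and $\mathscr G(\mathsf P;\mathscr R,\mu)$, whose zeros define the centre and the dispersion operator. The null hypothesis, assumed throughout, is that the two laws share a dispersion operator $\mathscr R_0$. Thus $\mathsf P_jg(\theta_j)=0$, where $\theta_j=(\mu_j,\mathscr R_0)$.

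*Condition* 2. For $j,k\in\{1,2\}$, the functions $\rho'(r_k)^2$, $\rho''(r_k)$ and $w(r_k)$ are $\mathsf P_j$-integrable at $\theta_j$.

Both conditions follow from the assumptions of Kraus & Panaretos (2012). Those authors also assume that the expected scores have the derivatives obtained by differentiating under the expectation. We take this in the customary sense of dominated difference quotients.

*Condition* 3. For each $j$ there is a $\mathsf P_j$-integrable function $m$ such that, for almost every $x$ and all $\theta$ in a fixed ball around $\theta_j$,

$$\|g(x;\theta)-g(x;\theta_j)\|\leqslant m(x)\|\theta-\theta_j\|.$$

With $\dot g=\partial g/\partial\theta$, write

$$\mathsf P_j\dot g(\theta_j)=\begin{pmatrix}\mathscr D_j&0\\ \mathbb D_j&\mathfrak D_j\end{pmatrix}.\tag{3}$$

The blocks are the derivatives (A1)–(A3) of Kraus & Panaretos (2012).

### 2·2. *Curvature and linearization*

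The Gaussian limit rests on three facts, whose proofs, like all others, are in the Appendix. The first makes the diagonal blocks of (3) boundedly invertible. For the spatial median, such a bound is Proposition 2.1 of Cardot et al. (2013).

PROPOSITION 1. *Under Conditions 1 and 2, $\inf_x r_2(x;\theta_j)>0$, and the self-adjoint operators $\mathscr D_j$ and $\mathfrak D_j$ are bounded below by positive multiples of the identity.*

PROPOSITION 2. *Under Conditions 1–3, uniformly over $\|h\|\leqslant n^{-1/4}$,*

$$\hat{\mathsf P}_jg(\theta_j+h)=\hat{\mathsf P}_jg(\theta_j)+\mathsf P_j\dot g(\theta_j)h+o_p(1)\|h\|.\tag{4}$$

The third fact is a subgradient form of Lemma 2 of Hjort & Pollard (1993).

LEMMA 1. *Let $F$ be a convex function on a Hilbert space, with a subgradient $\Psi(y)$ at every $y$, and let $D\geqslant cI$ with $c>0$. If $\|\Psi(t+v)-Dv\|<c\delta$ whenever $\|v\|=\delta$, then every minimizer of $F$ lies within distance $\delta$ of $t$.*

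The lemma does not require the minimizer to solve a score equation. This matters for the spatial median, which may coincide with an observation.

### 2·3. *The limit theorem*

Let $\hat\mu_j$ minimize $\hat{\mathsf P}_j\rho(r_1)$, and let $\hat{\mathscr R}$ minimize

$$a_n\hat{\mathsf P}_1\rho\{r_2(\hat\mu_1,\mathscr R)\}+(1-a_n)\hat{\mathsf P}_2\rho\{r_2(\hat\mu_2,\mathscr R)\}.$$

These criteria are continuous, convex and coercive, so minimizers exist; any measurable choice will do. Put $\hat\theta_j=(\hat\mu_j,\hat{\mathscr R})$. The score operator is

$$\hat{\mathscr B}=a_n\mathscr G(\hat{\mathsf P}_1;\hat{\mathscr R},\hat\mu_1)-(1-a_n)\mathscr G(\hat{\mathsf P}_2;\hat{\mathscr R},\hat\mu_2).$$

To describe its limit, let $J_j$ be the covariance operator of $g(\cdot\,;\theta_j)$ under $\mathsf P_j$, and set

$$\mathfrak D_\pm=a\mathfrak D_1\pm(1-a)\mathfrak D_2,\qquad \mathfrak H_j=I+(-1)^j\mathfrak D_-\mathfrak D_+^{-1},\qquad A_j(f,\mathscr F)=\mathfrak H_j(\mathscr F-\mathbb D_j\mathscr D_j^{-1}f),$$

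$$\mathfrak W=aA_1J_1A_1^*+(1-a)A_2J_2A_2^*.\tag{5}$$

Multiplying out the blocks gives formula (A5) of Kraus & Panaretos (2012). The estimator $\hat{\mathfrak W}$ results from substituting $\hat{\mathsf P}_j,\hat\theta_j,a_n$ for $\mathsf P_j,\theta_j,a$. It evaluates $\rho''$ at estimated distances, and so calls for some control of $\rho''$.

*Condition* 4. The function $\rho''$ is continuous. For each $j$ there is a $\mathsf P_j$-integrable function $m$ such that, for almost every $x$ and all $\theta$ in a fixed ball around $\theta_j$,

$$\rho''\{r_1(x;\theta)\}+(1+\|x\|)\rho''\{r_2(x;\theta)\}\leqslant m(x).$$

Finally, let $\mathscr U_1,\ldots,\mathscr U_L\in\mathrm{HS}$ be possibly random. Suppose that $\sigma_l\mathscr U_l\to\mathscr U_l^\infty$ in probability for some nonrandom operators $\mathscr U_l^\infty$ and possibly random signs $\sigma_l$. For operators of unit norm, this says that $|\langle\mathscr U_l,\mathscr U_l^\infty\rangle|\to1$. Put $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_L)$ and

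$$S_l=\langle\hat{\mathscr B},\mathscr U_l\rangle,\qquad W_{kl}=\langle\mathscr U_k,\hat{\mathfrak W}\mathscr U_l\rangle,\qquad W^\infty_{kl}=\langle\mathscr U_k^\infty,\mathfrak W\mathscr U_l^\infty\rangle.$$

THEOREM 1. *Assume the null hypothesis and Conditions 1 and 2.*

(i) *Under Condition 3, $n^{1/2}\hat{\mathscr B}$ converges weakly in $\mathrm{HS}$ to a centred Gaussian element with covariance operator $\mathfrak W$, and $n^{1/2}\Sigma S$ converges weakly to $N(0,W^\infty)$.*

(ii) *Under Condition 4, the conclusions of* (i) *hold and $\hat{\mathfrak W}$ is well defined with probability tending to one. In probability, $\hat{\mathfrak W}\to\mathfrak W$ in trace norm and $\Sigma W\Sigma\to W^\infty$. If $W^\infty$ is nonsingular, then $T=nS^{\mathrm T}W^{-1}S$ converges weakly to $\chi^2_L$.*

Nonsingularity is implicit in the original use of $W^{-1}$. Linear independence of the $\mathscr U_l$ does not ensure it, since a skew-adjoint $\mathscr U_l$ gives $S_l=0$.

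For a wide class of losses, Conditions 3 and 4 impose nothing further on the data.

PROPOSITION 3. *Under Conditions 1 and 2, Condition 4 implies Condition 3. Both hold if $\rho''$ is continuous and, for some $b\in(0,1)$,*

$$u^{1/2}\rho''(u)=O\{\rho'(bu)^2\}\qquad(u\to\infty).\tag{6}$$

The bound (6) covers every power allowed by Condition 1, as well as $(1+u^2)^{1/2}-1$, $\log\cosh u$ and $\exp(u)-1$. For these losses Theorem 1 needs fewer assumptions than the original, because the existence of the derivatives becomes a conclusion. In the spatial case, $\rho(u)=u$, Proposition 1 reduces the moment conditions to $E\|X-\mu_j\|^{-1}<\infty$ for $X\sim\mathsf P_j$; its first assertion is proved without Condition 2's inverse moments. In the quadratic case, they reduce to $E\|X\|^4<\infty$.

For other losses, Condition 3 is formally stronger than the bare existence of the derivatives, and we make no claim about (i) under that weaker reading. For (ii), the weaker reading is insufficient, as we now show.

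## 3. An illustration: a loss with irregular curvature

Take $\mathcal H=\mathbb R^2$, $n_1=n_2$ and $u_0=2^{-1/2}$. Let $\rho'(u)=u$ when $|u-u_0|\geqslant1/100$, at $u_0$, and at the points $u_0\pm1/k$ $(k\geqslant100)$. Between $u_0\pm1/(k+1)$ and $u_0\pm1/k$, let $\rho'$ be nondecreasing and locally constant outside a set of length $2^{-k}$, and make it smooth away from $u_0$. Then $\rho'(u)-u=O\{(u-u_0)^2\}$, so $\rho''(u_0)=1$. Yet within distance $d$ of $u_0$, the function $\rho''$ vanishes outside a set of length $O(2^{-1/d})$.

Consider the laws of $(\alpha\cos t,\beta\sin t)$, with $t$ uniform on $[0,2\pi]$. Let $\mathsf P_1$ have $\alpha=\beta=1$, and let $\mathsf P_2$ be the equal mixture of the laws with $(\alpha^2,\beta^2)=(1/4,1/3)$ and $(7/4,5/3)$. Take $L=1$, and let $\mathscr U_1$ have zero diagonal and off-diagonal entries $2^{-1/2}$.

PROPOSITION 4. *In this example the null hypothesis and Conditions 1–3 hold. At every $\theta$, the expectations in Condition 2 are finite and $\mathsf P_jg$ has Fréchet derivative $\mathsf P_j\dot g(\theta)$. Nevertheless, $W$ is not consistent for the asymptotic variance of $n^{1/2}S$.*

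Thus Condition 4 cannot simply be deleted, even if the original hypotheses are imposed at all parameter values. We do not claim that it is the weakest possible repair.

## Appendix

### *The Gaussian limit*

Throughout, $X\sim\mathsf P_j$, and $c,C$ denote positive constants. We use the law of large numbers for integrable elements of a separable Banach space, and the central limit theorem for square-integrable elements of a separable Hilbert space (Bosq, 2000, Ch. 2). Suprema over $\theta$ are measurable for the completed probability, since the parameter space is Polish.

*Proof of Proposition* 1. Evaluate $z_k$ and $r_k$ at $(X;\theta_j)$. They are almost surely nonzero, because each vanishes for at most two values of $X$. If $\mathscr R_0h=0$, then

$$0=\langle h,E\{\psi(z_2)\}h\rangle=-E\{w(r_2)\langle X-\mu_j,h\rangle^2\}.$$

As $w(r_2)>0$, the element $X-\mu_j$ is almost surely orthogonal to the kernel of $\mathscr R_0$. Hence $\mathscr R_0$ has rank at least two. The operators of rank at most one form a closed set, so $\inf_xr_2(x;\theta_j)>0$.

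By assumption, $z_1$ is not confined to a line. Neither is $z_2$: otherwise there would be three collinear operators $y_i\otimes y_i$ with pairwise linearly independent $y_i$. One would be a proper convex combination of the other two, and so would have rank two.

For either $k$, let $\omega=w(r_k)$, $e=z_k/r_k$ and $K=E(\omega\,e\otimes e)$. With $(\omega',e')$ an independent copy of $(\omega,e)$,

$$\|K\|_{\rm op}^2\leqslant\|K\|_{\rm HS}^2=E(\omega\omega'\langle e,e'\rangle^2)<(E\omega)^2.$$

By (1), $E\dot\psi(z_k)\geqslant(E\omega-\|K\|_{\rm op})I$. The left-hand side is $\mathscr D_j$ for $k=1$ and $\mathfrak D_j$ for $k=2$. □

*Proof of Proposition* 2. Let

$$\Delta_n(x)=\sup_{0<\|h\|\leqslant n^{-1/4}}\frac{\|g(x;\theta_j+h)-g(x;\theta_j)-\dot g(x;\theta_j)h\|}{\|h\|}.$$

For almost every $x$, differentiability gives $\Delta_n(x)\to0$. Condition 3 gives $\|\dot g(x;\theta_j)\|\leqslant m(x)$ and, for large $n$, $\Delta_n\leqslant2m$. Thus $E(\hat{\mathsf P}_j\Delta_n)=\mathsf P_j\Delta_n\to0$.

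By (1), $\dot g(x;\theta_j)$ is a finite sum of norm-continuous functions of $x$ with measurable scalar coefficients, so its range is separable. The law of large numbers therefore gives $\hat{\mathsf P}_j\dot g(\theta_j)\to\mathsf P_j\dot g(\theta_j)$ in operator norm. □

*Proof of Lemma* 1. If $\|v\|=\delta$, then $\langle\Psi(t+v),v\rangle>\langle Dv,v\rangle-c\delta^2\geqslant0$. Hence, for $s>1$,

$$F(t+sv)\geqslant F(t+v)+(s-1)\langle\Psi(t+v),v\rangle>F(t+v).\qquad\square$$

*Proof of Theorem* 1(i). By Condition 2, $\hat{\mathsf P}_jg(\theta_j)=O_p(n^{-1/2})$. Fix $\varepsilon>0$, and put $\delta=\varepsilon n^{-1/2}$ and $t=\mu_j-\mathscr D_j^{-1}G(\hat{\mathsf P}_j;\mu_j)$. The first component of (4) gives

$$\sup_{\|v\|=\delta}\|G(\hat{\mathsf P}_j;t+v)-\mathscr D_jv\|=o_p(n^{-1/2}).$$

By Proposition 1 and Lemma 1, $\|\hat\mu_j-t\|\leqslant\delta$ with probability tending to one. As $\varepsilon$ is arbitrary, $\hat\mu_j=t+o_p(n^{-1/2})$.

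Substitute this into the second component of (4). Uniformly on any ball of radius $O_p(n^{-1/2})$ around $\mathscr R_0$,

$$\mathscr G(\hat{\mathsf P}_j;\mathscr R,\hat\mu_j)=\eta_j+\mathfrak D_j(\mathscr R-\mathscr R_0)+o_p(n^{-1/2}),\tag{A1}$$

where $\eta_j=\mathscr G(\hat{\mathsf P}_j;\mathscr R_0,\mu_j)-\mathbb D_j\mathscr D_j^{-1}G(\hat{\mathsf P}_j;\mu_j)=O_p(n^{-1/2})$.

The pooled criterion is convex in $\mathscr R$, and the weighted sum of the left-hand sides of (A1) is a subgradient. The same application of Lemma 1, now with $D=\mathfrak D_+$, yields

$$\hat{\mathscr R}=\mathscr R_0-\mathfrak D_+^{-1}\{a\eta_1+(1-a)\eta_2\}+o_p(n^{-1/2}).$$

Taking the weighted difference in (A1) at $\hat{\mathscr R}$, we obtain

$$\hat{\mathscr B}=aA_1\hat{\mathsf P}_1g(\theta_1)-(1-a)A_2\hat{\mathsf P}_2g(\theta_2)+o_p(n^{-1/2}).$$

The two averages are independent and centred, so the central limit theorem gives the Gaussian limit with covariance (5). Slutsky's lemma gives the limit of $n^{1/2}\Sigma S$. □

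### *Covariance estimation*

*Proof of Proposition* 3. Put $\ell_1=1$ and $\ell_2=1+\|x\|$. For either $k$, write $r=r_k(x;\theta_j)$ and $\tilde r=r_k(x;\theta)$. On a ball around $\theta_j$,

$$\|\partial z_k/\partial\theta\|\leqslant C\ell_k,\qquad \ell_k\leqslant C(1+r).\tag{A2}$$

In particular, $\ell_kw(r)\leqslant C\{w(r)+\rho'(r)\}$ is integrable.

Every number between $r$ and $\tilde r$ is a value of $r_k$ on the segment from $\theta_j$ to $\theta$. Under Condition 4 we therefore have $\rho''\leqslant m/\ell_k$ between $r$ and $\tilde r$. By (2), the $k$th component of $g$ changes by at most $C\{m+\ell_kw(r)\}\|\theta-\theta_j\|$, which is Condition 3.

Now assume (6). Uniformly on the ball, $\tilde r/\|x\|^k\to1$ as $\|x\|\to\infty$. For large $\|x\|$ we thus have $\ell_k\leqslant2\tilde r^{1/2}$ and $b\tilde r\leqslant r$, so $\ell_k\rho''(\tilde r)\leqslant C\rho'(r)^2$. For the remaining $x$, the left-hand side is bounded by continuity. Condition 4 follows from Condition 2. □

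We retain this notation and assume Condition 4. If $\tilde r\geqslant r/2$, then

$$w(\tilde r)\leqslant2w(r)+m/\ell_k,\tag{A3}$$

by monotonicity of $\rho'$ when $\tilde r\leqslant r$, and by the mean value theorem otherwise.

For $k=2$, the proviso $\tilde r\geqslant r/2$ holds for every $x$ on a small enough ball, because $|\tilde r-r|\leqslant C(1+r)\|\theta-\theta_j\|$ and $r$ is bounded away from zero. For $k=1$, it holds unless $\|x-\mu_j\|\leqslant2\|\mu-\mu_j\|$. Hence (1) and (A2) provide an integrable $m^*$ such that

$$\|\dot g(x;\theta)\|\leqslant m^*(x)+w(\|x-\mu\|)\,1(\|x-\mu_j\|\leqslant2\|\mu-\mu_j\|).\tag{A4}$$

The next lemma disposes of the last term. It uses the inequality of Esseen (1968): if a random vector $V\in\mathbb R^2$ has characteristic function $\phi$, then, for every $\varepsilon>0$ and a constant $C_\varepsilon$ depending only on $\varepsilon$,

$$\sup_y\operatorname{pr}(\|V-y\|\leqslant1)\leqslant C_\varepsilon\int_{\|t\|\leqslant\varepsilon}|\phi(t)|\,\mathrm dt.$$

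LEMMA 2. *Assume Conditions 1, 2 and 4. For the $j$th sample $X_1,\ldots,X_{n_j}$, let $\hat w_i=w(\|X_i-\hat\mu_j\|)$ and $N=\{i:\|X_i-\mu_j\|\leqslant2\|\hat\mu_j-\mu_j\|\}$. Then $\Lambda=\sum_{i\in N}\hat w_i=o_p(n)$.*

*Proof.* We know that $\hat\mu_j-\mu_j=O_p(n^{-1/2})$. If $\rho'(0)=0$, then $w$ is bounded near zero and $|N|=o_p(n)$, which suffices. So let $\rho'(0)>0$, in which case $E\|X-\mu_j\|^{-1}<\infty$. Put $\Psi(y)=\sum_i\psi(y-X_i)$. We first show that

$$\gamma_n=\sum_{i\in N}\|\Psi(X_i)\|^{-1}=o_p(1).\tag{A5}$$

The centred element $\psi(\mu_j-X)$ is not confined to a line, so its projection on some plane has nonsingular covariance. Let $\phi_x$ be the characteristic function of the projection of $\psi(x-X)$ on this plane. With $X'$ an independent copy of $X$,

$$1-|\phi_x(t)|^2=E\{1-\cos\langle t,\psi(x-X)-\psi(x-X')\rangle\}.$$

If $x\to\mu_j$, $t\to0$ and $t/\|t\|\to e$, Fatou's lemma shows that the lower limit of this quantity divided by $\|t\|^2$ is at least $\operatorname{var}\langle e,\psi(\mu_j-X)\rangle>0$. Hence $|\phi_x(t)|^2\leqslant1-c\|t\|^2$ for all $(x,t)$ near $(\mu_j,0)$.

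Given $X_i=x$, the element $\Psi(X_i)$ is a sum of $n_j-1$ independent copies of $\psi(x-X)$. Cover a disc of radius $s\geqslant1$ by $O(s^2)$ unit discs and apply Esseen's inequality. For $x$ near $\mu_j$, this gives $\operatorname{pr}\{\|\Psi(X_i)\|\leqslant s\mid X_i=x\}\leqslant Cs^2/n$, and so

$$E[\min\{1,\|\Psi(X_i)\|^{-1}\}\mid X_i=x]\leqslant\int_1^\infty\min(C/n,s^{-2})\,\mathrm ds=O(n^{-1/2}).$$

For fixed $\kappa$, sum these minima over the $i$ with $\|X_i-\mu_j\|\leqslant\kappa n^{-1/2}$. The expectation of the sum is at most $Cn^{1/2}\operatorname{pr}(\|X-\mu_j\|\leqslant\kappa n^{-1/2})$, which tends to zero by the inverse moment. For large $\kappa$, these indices include $N$ with probability arbitrarily close to one. This proves (A5), as the truncation is inactive once the sum is below one.

The observations are almost surely distinct. If $\hat\mu_j=X_i$, then $i\in N$, and minimality forces $\|\Psi(X_i)\|\leqslant\rho'(0)$. By (A5), this event has probability tending to zero. Outside it, $\Lambda<\infty$ and $\Psi(\hat\mu_j)=0$. With probability tending to one, (2) then gives, for every $i\in N$,

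$$\|\Psi(X_i)\|\leqslant\|X_i-\hat\mu_j\|\sum_k\{m(X_k)+2\hat w_k\},\qquad \hat w_i\leqslant\frac{\rho'(1)}{\|X_i-\hat\mu_j\|}.$$

By (A3), $\sum_{k\notin N}\hat w_k=O_p(n)$. Combining the two inequalities and summing over $N$ yields

$$\Lambda\leqslant\rho'(1)\gamma_n\{O_p(n)+2\Lambda\}.$$

The result follows from (A5). □

*Proof of Theorem* 1(ii). Part (i) applies by Proposition 3, and its proof gives $\hat\theta_j-\theta_j=O_p(n^{-1/2})$. The maximum of $n_j$ independent copies of an integrable variable is $o_p(n)$. With $m$ as in Condition 3, it follows that, with probability tending to one,

$$\hat{\mathsf P}_j\|g(\hat\theta_j)-g(\theta_j)\|^2\leqslant\|\hat\theta_j-\theta_j\|^2\max_im(X_i)\;\hat{\mathsf P}_jm=o_p(1).$$

Since $\|y\otimes y-z\otimes z\|_{\rm tr}\leqslant\|y-z\|(\|y\|+\|z\|)$, the Cauchy–Schwarz inequality and the law of large numbers show that the estimator of $J_j$ is consistent in trace norm.

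For the derivatives, let

$$\Gamma_n(x)=\sup_{\|h\|\leqslant n^{-1/4}}\min\{2m^*(x),\|\dot g(x;\theta_j+h)-\dot g(x;\theta_j)\|\},$$

where an undefined derivative has infinite norm. Continuity of $\rho''$ and dominated convergence give $\mathsf P_j\Gamma_n\to0$. By (A4) and Lemma 2, with probability tending to one, the derivatives at $\hat\theta_j$ exist at all observations and

$$\hat{\mathsf P}_j\|\dot g(\hat\theta_j)-\dot g(\theta_j)\|\leqslant\hat{\mathsf P}_j\Gamma_n+\Lambda/n_j=o_p(1).$$

Thus all blocks of (3) are estimated consistently in operator norm. So are the $A_j$, by Proposition 1 and the continuity of inversion.

Hence $\hat{\mathfrak W}\to\mathfrak W$ in trace norm and $\Sigma W\Sigma\to W^\infty$. Finally, $T=n(\Sigma S)^{\mathrm T}(\Sigma W\Sigma)^{-1}\Sigma S$, and Slutsky's lemma completes the proof. □

### *Verification of the example*

*Proof of Proposition* 4. Both laws are symmetric with covariance $I/2$. At $\theta_j=(0,I/2)$, we have $r_2\equiv u_0$ under $\mathsf P_1$, while the other three distances stay more than $1/10$ from $u_0$. Thus the null hypothesis holds with $\mathscr R_0=I/2$, the operators $\mathscr D_j,\mathfrak D_j$ are identities, and $\mathbb D_j=0$. Conditions 1 and 2 are clear. Condition 3 follows from (2) and the bound $|\rho'(u)-\rho'(u_0)|\leqslant C|u-u_0|$.

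The variances of $\langle\mathscr U_1,X\otimes X\rangle$ under the two laws are $1/4$ and $3/8$. By Theorem 1(i), the asymptotic variance of $n^{1/2}S$ is $5/16$.

Next fix any $\theta$. On each of the three ellipses, $r_k^2$ is a trigonometric polynomial. Hence $r_k$ is either constant or has, near $u_0$, a density of order $|u-u_0|^{-\nu}$ for some $\nu<1$. Put $f_s(u)=\{\rho'(u+s)-\rho'(u-s)\}/s$, with $\rho'(u)=u$ for $u<0$. Uniformly in $s\in(0,1]$, this function is bounded on $|u-u_0|\geqslant d$ for each $d>0$, and its integral over $|u-u_0|\leqslant d$ is $O(d)$.

Summing over dyadic intervals shows that the variables $f_s(r_k)$ are uniformly integrable. Fatou's lemma gives $E\rho''(r_k)<\infty$, and the other moments are those of bounded variables. By (2), the suprema over $\|h\|=s$ of the difference quotients of $g$ are also uniformly integrable. This justifies Fréchet differentiation under the expectation.

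With probability tending to one, the $\hat\mu_j$ are the sample means and $\hat{\mathscr R}$ solves

$$\Phi(\hat{\mathscr R})=\hat{\mathscr C}_2,\qquad\Phi(\mathscr R)=\mathscr R+\mathscr G(\hat{\mathsf P}_1;\mathscr R,\hat\mu_1),$$

where $\hat{\mathscr C}_2$ is the second sample covariance. The map $\Phi$ depends only on the first sample and preserves symmetry. It never decreases distances, since gradients of convex functions are monotone.

In the three-dimensional space of symmetric matrices, take the ball of radius $n^{-1/2}$ around $\mathscr R_0$. Let $B_n$ be the subset on which $\rho''\{r_2(X_i;\hat\mu_1,\mathscr R)\}=0$ for every observation of the first sample. With probability tending to one, all these distances are within $n^{-1/4}$ of $u_0$, so the excluded volume is $O(n2^{-n^{1/4}})$. Then $B_n$, and hence $\Phi(B_n)$, has volume at least $cn^{-3/2}$. By (A1), $\Phi(B_n)$ lies within $O_p(n^{-1/2})$ of $\mathscr R_0$.

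We now use Prokhorov's theorem (Prokhorov, 1952; Bally & Caramellino, 2016): the central limit theorem for identically distributed vectors with finite nonsingular covariance holds in total variation if some convolution power has a nonzero absolutely continuous component. It applies to $(Y,Y\otimes Y)\in\mathbb R^5$ with $Y\sim\mathsf P_2$, because the tangents to its two supporting curves span $\mathbb R^5$. In the normalized coordinates, centring at the sample mean is a volume-preserving shear that tends to the identity. Thus $n^{1/2}(\hat{\mathscr C}_2-\mathscr R_0)$ converges in total variation to a nondegenerate Gaussian law. By independence, the probability that $\hat{\mathscr C}_2\in\Phi(B_n)$, and hence that $\hat{\mathscr R}\in B_n$, stays bounded away from zero for large $n$.

On that event, the $\rho''$ term of (1) is absent from the estimators of $\mathfrak D_1$ and $\mathbb D_1$. The former approaches $I-\Pi/2$, where $\Pi$ projects on the symmetric matrices of trace zero. The latter still approaches zero, by symmetry. The estimators of $\mathscr D_j$, $\mathfrak D_2$, $\mathbb D_2$ and $J_j$ remain consistent, the last by Condition 3 alone. The estimators of $\mathfrak H_1$ and $\mathfrak H_2$ therefore act on $\mathscr U_1$, in the limit, as multiplication by $4/3$ and $2/3$. On this event $W$ approaches

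$$\frac12\left(\frac{16}{9}\times\frac14+\frac49\times\frac38\right)=\frac{11}{36}\ne\frac5{16}.\qquad\square$$
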